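# Secret Key Generation from Correlated Sources and Links of Unknown Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-way secret key generation from correlated sources when the terminals do not know which of their links are secure. Alice has a public link, a secure link, and $L$ further links of equal rate, any $k$ of which may be tapped. We find the secret key capacity in single-letter form for every finite source. In contrast to the wiretap channel II, it can be strictly smaller than the capacity with known taps. We also find the capacity for unequal links and arbitrary tapping patterns when the links are fast enough. Finally, we let the eavesdropper choose a fixed fraction of $b$-bit packets, and show that the capacity tends to our formula as $b$ grows. Without a public link, and under two nondegeneracy conditions on the source, a finite $b$ attains the formula if and only if the middle one of its three coding layers is unnecessary. The capacity can therefore depend on the packet length as well as on the tapped fraction.

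## I. Introduction

Ahlswede and Csiszár [1] and Maurer [2] showed that two terminals, Alice and Bob, can turn correlated observations into a key hidden from an eavesdropper, Eve, by public discussion. The one-way capacity was found in [1], and in [3] under a rate constraint. Cao and Kang [4] added a secure link and determined the capacity for all sources. Discussion over a noisy wiretap channel was studied in [5]–[8]. There the single-letter bounds are known to meet under special assumptions, such as degraded [5], [6] or less noisy [7] orderings.

The model of [4] is motivated by frequency bands that Eve cannot hear and by relays that are not curious. Its optimal scheme treats the two links differently, because the inner code must travel in public. In both applications, however, Alice may know only how many bands or relays are compromised. We therefore ask whether she needs to know *which* link is the secure one. Without sources she does not: on parallel links, coset codes achieve the same rate for unknown taps as for known ones [9], [10], although this can fail in general networks [11]. Example 3 of [6] combines a coset code with sources when Eve has no source observation.

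In this paper we answer the question for arbitrary finite sources, with no ordering between Bob and Eve. For equal links we obtain the capacity, which contains the theorem of [4] as a special case. The optimal scheme adds a middle layer, whose description of each source segment is kept on a single link. Not knowing the taps can cost a positive key rate however fast the links are. We also treat unequal links of sufficiently high rate. Lastly, we show that the gain from the middle layer can be collected in full only with packets of unbounded length, provided there is no public link and the source is nondegenerate.

## II. System Model and Main Results

Alice, Bob and Eve observe $X^n$, $Y^n$ and $Z^n$, drawn i.i.d. from a distribution on finite alphabets whose three marginals have full support. Logarithms are to base 2. Alice has the following noiseless links to Bob:

- a public link of rate $R_1\ge0$;
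- a secure link of rate $R_2\ge0$;
- $L$ *uncertain* links of rates $w_1R_0,\dots,w_LR_0$, where $R_0>0$ and $w$ is a positive probability vector.

A link of rate $R$ carries a message with at most $2^{nR}$ values. From $X^n$ and local randomness, Alice generates a key $K\in\mathcal K$ and the corresponding messages $M_1$, $M_2$ and $D=(D_1,\dots,D_L)$. (The scheme of [4] also uses local randomness.) Bob computes $\hat K$ from $(Y^n,M_1,M_2,D)$. Eve observes $(Z^n,M_1,D_S)$, where $S$ is an unknown member of a given nonempty family $\mathcal A$ of subsets of $\{1,\dots,L\}$.

A rate $R_K$ is achievable if, for every $\epsilon>0$ and all large $n$, some code satisfies
$$\Pr\{K\ne\hat K\}\le\epsilon,\qquad \log|\mathcal K|\ge n(R_K-\epsilon),\tag{1}$$
$$\log|\mathcal K|-H(K|Z^n,M_1,D_S)\le n\epsilon\quad\text{for all }S\in\mathcal A.\tag{2}$$
The capacity is the largest achievable rate. Our codes make the left side of (2) exponentially small, so all results also hold under strong secrecy.

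For a vector $x$, write $x(S)=\sum_{\ell\in S}x_\ell$. Put
$$\Delta(A|B)=I(A;Y|B)-I(A;Z|B),$$
and write $\Delta(A)$ when $B$ is constant. Let $\mathcal P$ be the set of finite-valued triples $(T,V,U)$ such that $T\to V\to U\to X\to(Y,Z)$ and
$$\begin{aligned}I(T;X|Y)&\le R_1,\\ I(V;X|Y)&\le R_1+R_0,\\ I(U;X|Y)&\le R_1+R_0+R_2.\end{aligned}\tag{3}$$
The Markov chain gives $\Delta(U|T)=\Delta(U|V)+\Delta(V|T)$. Define
$$C(\alpha)=\max_{\mathcal P}\big[\alpha\Delta(U|V)+(1-\alpha)\Delta(U|T)\big]+(1-\alpha)R_0+R_2.\tag{4}$$

**Theorem 1.** *If the uncertain links have equal rates and Eve may tap any $k$ of them, the secret key capacity is $C(k/L)$.*

For $k=0$ or $k=L$ this is the theorem of [4].

**Theorem 2.** *For arbitrary $w$ and $\mathcal A$, the capacity is at most*
$$\max_{\mathcal P}\max_\theta\min_{S\in\mathcal A}\big[\theta(S)\Delta(U|V)+\theta(S^c)\Delta(U|T)+w(S^c)R_0\big]+R_2,\tag{5}$$
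*where $\theta$ ranges over probability vectors of length $L$. Equality holds if $R_1+w_\ell R_0\ge H(X|Y)$ for every $\ell$.*

In these theorems $L$ is fixed as $n$ grows. In the *packet model* we instead fix a positive integer $b$ and $\alpha\in(0,1)$. There are $L=\lfloor nR_0/b\rfloor$ packets $D_\ell\in\{0,1\}^b$, and Eve may read any $k=\lfloor\alpha L\rfloor$ of them. For $b=1$ this is the channel of [9].

Let $C_b(\alpha)$ be the capacity of the packet model, and let $\underline C(\alpha)$ be (4) with the restriction $V=T$. Regarding channels as matrices whose rows are indexed by the input, we consider two conditions:

- **(A1)** No nonconstant function of $X$ is almost surely a function of $Z$.
- **(A2)** $P_{Z|X}=P_{Y|X}\Psi$ for some real matrix $\Psi$.

The entries of $\Psi$ may be negative. Thus (A2) holds whenever the rows of $P_{Y|X}$ are linearly independent.

**Theorem 3.**

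*(a) For every $b$, $\underline C(\alpha)\le C_b(\alpha)\le C(\alpha)$. Moreover, $C_b(\alpha)\to C(\alpha)$ as $b\to\infty$.*

*(b) Suppose that $R_1=0$ and that (A1) and (A2) hold. If $\underline C(\alpha)<C(\alpha)$, then $C_b(\alpha)<C(\alpha)$ for every $b$.*

Section V gives a source that satisfies all the hypotheses of (b).

## III. The Converse

Consider codes satisfying (1) and (2), with $n\to\infty$ and $\epsilon\to0$. Since $H(\hat K)=O(n)$, Fano's inequality and (2) give $\log|\mathcal K|=O(n)$, and hence $H(K|\hat K)=o(n)$.

We choose the auxiliary variables as in [3], [4], with one more layer. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Set
$$Q=(J,Y^{J-1},Z_{J+1}^n),\quad T=(M_1,Q),\quad V=(D,T),\quad U=(K,M_2,V).$$
Identifying $(X_J,Y_J,Z_J)$ with $(X,Y,Z)$, we have $T\to V\to U\to X\to(Y,Z)$.

For any $A$ generated by Alice,
$$\begin{aligned}H(A|Y^n)&\ge I(A;X^n,Z^n|Y^n)\\&\ge\sum_i I(A;X_i|Y^n,X_{i+1}^n,Z_{i+1}^n)\\&=\sum_i I(A,Y^{i-1},Y_{i+1}^n,X_{i+1}^n,Z_{i+1}^n;X_i|Y_i)\\&\ge nI(A,Q;X|Y),\end{aligned}$$
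where the equality holds because the source is memoryless. Taking $A$ to be $M_1$, $(M_1,D)$ and $(M_1,D,M_2,K)$ proves (3) up to $o(1)$.

Apply the support lemma [12] first to $T$, then to $V$ given each value of $T$, and then to $U$ given each value of $V$. This preserves $P_X$ and the conditional entropies of $X$, $Y$ and $Z$ given each auxiliary variable, with alphabets of size at most $(|\mathcal X|+8)^3$. By compactness, the maxima in Section II are attained, and relaxing (3) by $o(1)$ raises them by only $o(1)$.

The identity [12, Lemma 17.12] states that, for any $A$ and $B$,
$$H(A|Z^n,B)-H(A|Y^n,B)=n\Delta(A|B,Q).$$
In particular,
$$H(D|Z^n,M_1)=H(D|Y^n,M_1)+n\Delta(V|T).\tag{6}$$
The same identity gives, for every $S\in\mathcal A$,
$$\begin{aligned}nR_K&\le H(K|Z^n,M_1,D_S)+o(n)\\&\le H(K,M_2|Z^n,M_1,D)+H(D|Z^n,M_1,D_S)+o(n)\\&\le n[R_2+\Delta(U|V)]+H(D|Z^n,M_1,D_S)+o(n),\end{aligned}\tag{7}$$
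where the last step also uses $H(K,M_2|Y^n,M_1,D)\le nR_2+o(n)$.

To bound the remaining entropy, let $c_\ell$ be the logarithm of the alphabet size of $D_\ell$, and put
$$\gamma_\ell=c_\ell-H(D_\ell|Z^n,M_1,D^{\ell-1})\ge0,\qquad\gamma=\sum_\ell\gamma_\ell.$$
By (6), $\gamma\ge-n\Delta(V|T)$. Choose a probability vector $\theta$ with $\gamma_\ell=\theta_\ell\gamma$. It does not depend on $S$, and
$$H(D|Z^n,M_1,D_S)\le\sum_{\ell\notin S}(c_\ell-\gamma_\ell)\le c(S^c)+n\theta(S^c)\Delta(V|T).\tag{8}$$

Substituting (8) into (7) proves the bound (5). If $\mathcal A$ consists of all sets of size $k$, then averaging over $S$ replaces $\theta(S^c)$ by $1-k/L$ and $c(S^c)$ by at most $(1-k/L)nR_0$. This proves the converse of Theorem 1 and the upper bound in Theorem 3(a).

Theorem 3(b) requires the following lemma. It is an entropy analogue of the fact that noise sensitivity of Boolean functions does not depend on the noise level [13]. The additional difficulty is that conditioning on the variable $F$ below destroys the product structure of the source.

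**Lemma 4.** *Assume (A1) and (A2), and fix $b$. Let $D=(D_1,\dots,D_L)$ have entries in $\{0,1\}^b$, with $L=\Theta(n)$ and $D\to X^n\to(Y^n,Z^n)$. Let $F$ be a function of $D$. If $H(D|Y^n)=bL-o(n)$ and $H(F)=o(n)$, then*
$$\sum_\ell H(D_\ell|Z^n,F)=bL-o(n).$$

*Proof.* We first show that repeated resampling through Eve's channel produces a degraded version of Bob's observation. The stochastic matrix $\Gamma=P_{Z|X}P_{X|Z}$ has a positive diagonal and is irreducible by (A1). Hence $\Gamma^d\to\mathbf 1P_X$, where $\mathbf 1$ is a column of ones. The matrix
$$\Lambda=\mathbf 1P_X+\Psi P_{X|Z}(\Gamma^{d-1}-\mathbf 1P_X)$$
has unit row sums, and it is nonnegative for large $d$. Fix such a $d$, which depends only on the source. Then $\Lambda$ is a channel, and (A2) gives
$$P_{Y|X}\Lambda=\Gamma^d.\tag{9}$$

Next, start from $X^{(0)}=X^n$. For $j=0,\dots,d-1$, use fresh randomness to draw
$$Z^{(j)}\sim P^n_{Z|X}(\cdot|X^{(j)}),\qquad X^{(j+1)}\sim P_{X^n|Z^n,F}(\cdot|Z^{(j)},F).$$
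By induction, both $(F,X^{(j)},Z^{(j)})$ and $(F,X^{(j+1)},Z^{(j)})$ have the law of $(F,X^n,Z^n)$. Write $X^*=X^{(d)}$.

Let $\tilde X$ be the output of the same procedure with $P_{X^n|Z^n}$ in place of $P_{X^n|Z^n,F}$. Given $(D,X^n)$, it has the product law $\prod_i\Gamma^d(\cdot|X_i)$. By the chain rule, the conditional divergence of the first path from the second, given $(D,X^n)$, is
$$d\,I(X^n;F|Z^n)\le dH(F).$$
By data processing, the same bound holds for the endpoints.

Marton's inequality [14] states that a law on $\mathcal X^n$ at divergence $\xi$ from a product law can be coupled to it with expected Hamming distance at most $\sqrt{n\xi}$. Apply it for each value of $(D,X^n)$ and use Jensen's inequality. This couples $X^*$ and $\tilde X$ with expected distance at most $\sqrt{ndH(F)}=o(n)$. Fano's inequality, applied to each coordinate, gives $H(X^*|\tilde X)=o(n)$. Therefore
$$\begin{aligned}H(D|X^*,F)&\ge H(D|\tilde X)-H(X^*|\tilde X)-H(F)\\&\ge H(D|Y^n)-o(n),\end{aligned}$$
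where the second step follows from (9). Setting $e_\ell=b-H(D_\ell|X^*,F)\ge0$, we obtain
$$\sum_\ell e_\ell=o(n).\tag{10}$$

It remains to pass from $X^*$ back to $Z^n$. On the $L^2$ space of functions of $(X^n,F)$, define $\Pi f=\mathbb E[f|Z^n,F]$. One resampling step has transition operator $G=\Pi^*\Pi$, which is self-adjoint and positive semidefinite. For $a\in\{0,1\}^b$, let
$$f_a=\Pr\{D_\ell=a|X^n,F\}-2^{-b}.$$
Given $(X^n,F)$, the variable $D$ is independent of $Z^n$ and of $X^*$. Since $G$ is self-adjoint,
$$\begin{aligned}\Pr\{D_\ell=a|Z^n,F\}-2^{-b}&=\Pi f_a,\\ \Pr\{D_\ell=a|X^*,F\}-2^{-b}&=(G^df_a)(X^*,F).\end{aligned}$$
Expand $f_a$ in eigenvectors of $G$. As $\|f_a\|\le1$, Jensen's inequality and then Pinsker's inequality give
$$\|\Pi f_a\|^{4d}=\langle f_a,Gf_a\rangle^{2d}\le\|G^df_a\|^2\le e_\ell.$$
Divergence in bits is at most twice the $\chi^2$-divergence, so
$$b-H(D_\ell|Z^n,F)\le2^{b+1}\sum_a\|\Pi f_a\|^2\le2^{2b+1}e_\ell^{1/(2d)}.$$
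By concavity and (10), the sum over $\ell$ is $o(n)$. ∎

We now prove Theorem 3(b). Suppose that $C(\alpha)$ is achievable with $b$-bit packets. Since $R_1=0$, the message $M_1$ is constant.

Let $h(j)$ be the average of $H(D_S|Z^n)$ over all sets of size $j$. The increment $h(j+1)-h(j)$ is the average of $H(D_\ell|Z^n,D_S)$ over $|S|=j$ and $\ell\notin S$. It is nonincreasing in $j$, so $h$ is concave [15]. Define
$$\phi(j)=h(j)-\tfrac jLh(L)\ge0,\qquad\sigma=bL-H(D|Y^n)\ge0.$$
By (6), $h(L)=bL-\sigma+n\Delta(V|T)$. Averaging (7) over $S$ gives
$$nC(\alpha)\le n\big[R_2+\Delta(U|V)+(1-\alpha)(R_0+\Delta(V|T))\big]-(1-\alpha)\sigma-\phi(k)+o(n).$$

The bracket is at most $C(\alpha)+o(1)$, so $\sigma=o(n)$ and $\phi(k)=o(n)$. It is also at most $\underline C(\alpha)-\alpha\Delta(V|T)+o(1)$. With $g=[C(\alpha)-\underline C(\alpha)]/\alpha>0$, it follows that $\Delta(V|T)\le-g+o(1)$, and hence
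$$h(L)\le bL-gn+o(n).\tag{11}$$

We next condition on a few packets, as in the pinning argument of [16]. Take $j=\lceil\sqrt{n(1+\phi(k))}\rceil$. Then $j=o(n)$, so $j\le k$ for large $n$. Concavity and $\phi(L)=0$ give $\phi(j)\le\phi(k)/(1-\alpha)=o(j)$. Thus
$$h(j+1)-h(j)\le\frac{h(j)}j=\frac{h(L)}L+o(1).$$
Consequently, for some set $S$ of size $j$, the variable $F=D_S$ satisfies
$$\sum_\ell H(D_\ell|Z^n,F)\le h(L)+o(n)\le bL-gn+o(n),$$
where we used (11). Since $H(F)\le bj=o(n)$ and $\sigma=o(n)$, this contradicts Lemma 4. Theorem 3(b) follows.

## IV. The Achievability

The scheme extends the superposition codes of [3], [4] to three layers. Alice cuts her sequence into blocks and describes each block by an inner, a middle and an outer codeword, corresponding to $T$, $V$ and $U$. She then follows three rules.

- The bin indices of the inner codewords go through the public link.
- Each block is assigned to one uncertain link, with a fraction $\theta_\ell$ of the blocks going to link $\ell$. The middle bin index of a block is sent whole on its link and is not mixed with other data.
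- All the codewords are hashed together with fresh random bits. This hash fills the remaining space on every link.

Bob recovers the codewords and the fresh bits, and the key is a second hash of them.

If Eve taps $S$, she receives the middle index for a fraction $\theta(S)$ of the blocks. These blocks contribute $\Delta(U|V)$ per symbol to the key, and the others contribute $\Delta(U|T)$. Every bit of an untapped link contributes one further bit. This is the expression in (5), and the choice $\theta=w$ gives (4). The appendix contains the proof for Theorems 1, 2 and 3(a).

## V. Discussions

We first compare Theorem 1 with the capacity for known taps. Let $R_1=0$, $0<\alpha=k/L<1$ and $\alpha R_0\ge H(X|Y)$. The constraint $I(T;X|Y)=0$ implies $\Delta(T)=I(T;X|Z)\ge0$, so a constant $T$ is optimal. Hence
$$C(\alpha)=\Phi(\alpha)+(1-\alpha)R_0+R_2,\qquad\Phi(\alpha)=\max_{V\to U\to X}[\Delta(U)-\alpha\Delta(V)].$$
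For known taps, [4] gives the same expression with $\Phi(1)$ in place of $\Phi(\alpha)$. Since $\Phi$ is convex and $\Phi(\alpha)\ge\Phi(0)$, the loss satisfies
$$(1-\alpha)[\Phi(1)-\Phi(0)]\le\Phi(1)-\Phi(\alpha)\le\Phi(1)-\Phi(0).$$

Here $\Phi(1)$ is the one-way capacity of [1], and $\Phi(0)$ is the same formula without its conditioning variable. In this regime, therefore, *knowing the taps helps exactly when the Ahlswede–Csiszár formula needs both auxiliary variables*. The loss does not decrease with $R_0$ or $R_2$. It vanishes if Alice is given a public link of rate $R_1\ge H(X|Y)$, since she can then take $T=V$. A link known to be tapped thus removes a loss that no link known to be secure can remove.

This also explains why the usual coset code falls short. On two equal links it sends $M_1$ and $M_1\oplus M_2$, and it relies on $M_1$ being uniform from Eve's point of view. But the inner layer of [4] is useful only when $\Delta(T)<0$, in which case $Z^n$ partly predicts its bin index.

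Next we give an example, built on the source of [6, Example 2]. Let $X=(X_a,X_b)$ consist of two independent uniform bits, and put $X_c=X_a\oplus X_b$. Bob sees $X$ with probability $\eta\in[0,\frac12)$. Otherwise he sees $X_a$ or $X_b$ with equal probability, and he knows which case occurred. Eve sees $X_c$ through an erasure channel with erasure probability $\frac12$.

Since $I(U;X_a)+I(U;X_b)\le I(U;X)\le1+I(U;X_c)$, we have
$$\begin{aligned}\Delta(U)&\le\tfrac{1+\eta}2[1+I(U;X_c)]-\tfrac12I(U;X_c)\le\tfrac12+\eta,\\-\Delta(V)&\le(\tfrac12-\eta)I(V;X_c)\le\tfrac12-\eta.\end{aligned}$$
Both bounds are attained by $U=X$ and $V=X_c$. Hence $\Phi(\alpha)=\frac12+\eta+\alpha(\frac12-\eta)$. Take $R_1=R_2=0$ and two uncertain links of unit rate, one of which is tapped.

| Setting | Key rate |
|---|---|
| Capacity when the tap is known | $2$ |
| Capacity when the tap is unknown, $C(\frac12)$ | $\frac74+\frac\eta2$ |
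| Rate without the middle layer, $\underline C(\frac12)$ | $\frac32+\eta$ |

For comparison, the bounds of [7] apply to the memoryless counterpart of this channel, in which Eve reads each packet independently with probability $\frac12$. The outer bound equals $2$. The inner bound is $\max[1+\Delta(U|V)-\frac12I(V;X|Y)]$, which equals $\frac32+\eta$ because $-\Delta(V)\le\frac12I(V;X|Y)$ for this source. Thus (4) lies strictly between these two expressions.

Finally, consider the packet model for the same source, with $R_0=2$ and $\alpha=\frac12$. Condition (A1) holds because Eve's erasure symbol is compatible with every value of $X$. For $\eta>0$, the matrix $P_{Y|X}$ contains $\eta$ times an identity matrix, so (A2) holds. By Theorem 3, for $0<\eta<\frac12$,
$$C_b(\tfrac12)<\tfrac74+\tfrac\eta2\ \text{ for every }b,\qquad\lim_{b\to\infty}C_b(\tfrac12)=\tfrac74+\tfrac\eta2.$$

Condition (A2) cannot be dropped. For $\eta=0$ and $b=2$, let packet $i$ contain $X_{c,i}$ and a fresh bit. Bob recovers $X^n$ and all the fresh bits. Eve's equivocation about these is $1$ at each tapped position and $\frac52$ at each other position. The hashing argument in the appendix then gives $C_2(\frac12)=\frac74=C(\frac12)$.

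## VI. Conclusion

We determined the one-way secret key capacity of a finite source when any $k$ of $L$ equal links may be tapped, and for general tapping patterns when the links are fast enough. Not knowing which links are secure can strictly lower the capacity. Without a public link and under (A1) and (A2), bounded packets cause a further loss exactly when the middle layer is needed. We have not determined the size of that further loss, or the capacity for slow links of unequal rates.

## Appendix

Fix $(T,V,U)\in\mathcal P$. By including each auxiliary variable in the next, we may assume that $T$ is a function of $V$ and that $V$ is a function of $U$. We first modify the triple within $\mathcal P$ without decreasing $\Delta(U|T)$ or $\Delta(U|V)$.

**Case 1:** $\Delta(V|T)\ge0$. Replace $V$ by $T$.

**Case 2:** $\Delta(V|T)<0$. If $I(V;X|Y)\le R_1$, replace $T$ by $V$. Otherwise, append an independent coin to all three variables, and replace $T$ by $V$ when the coin shows heads. Choose its bias so that the new $T$ satisfies $I(T;X|Y)=R_1$. The new $\Delta(U|T)$ is a convex combination of the old one and the larger number $\Delta(U|V)$.

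Now define
$$r_T=I(T;X|Y),\qquad r_V=I(V;X|Y,T),\qquad r_U=I(U;X|Y,V).$$
Their sum is at most $R_0+R_1+R_2$. After the modification, either $V=T$ or $r_T=R_1$, so
$$r_V\le\min\{R_0,\,[H(X|Y)-R_1]^+\}.\tag{12}$$

*Codebook generation:* The code for one block is a three-layer Wyner–Ziv code. We write $|B|$ for the length of a bit string $B$.

**Lemma 5.** *For every $\delta>0$ there are an integer $m$, a function $W$ of $X^m$, and fixed-length bit strings $B_T,B_V$ determined by $W$, such that $|B_T|\le mr_T$, $|B_V|\le m(r_V+\delta)$, and*
$$H(W|Y^m,B_T,B_V)\le m[r_U+\delta],\tag{13}$$
$$H(W|Z^m,B_T,B_V)\ge m[r_U+\Delta(U|V)-\delta],\tag{14}$$
$$H(W|Z^m,B_T)\ge m[r_U+r_V+\Delta(U|T)-\delta].\tag{15}$$
*If $V=T$, then $B_V$ may be taken empty.*

*Proof.* Let $\nu=\delta/5$. Generate a random superposition codebook with layer rates $I(T;X)+\nu$, $I(V;X|T)+\nu$ and $I(U;X|V)+\nu$. Bin the three indices at random, at rates $r_T+2\nu$, $r_V+2\nu$ and $r_U+2\nu$. The encoder selects $W=(W_1,W_2,W_3)$ successively by joint typicality with $X^m$.

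Apply the covering, conditional typicality and packing lemmas [17], with sufficiently small typicality parameters. They give deterministic codes for which two events have probability tending to one as $m\to\infty$. First, the selected codewords are jointly typical with $(X^m,Y^m,Z^m)$. Second, $W$ is recovered from $Y^m$ and the three bin indices.

Let $B_T$ and $B_V$ be the first two bin indices. Fano's inequality and the length of the third index give (13).

Counting conditionally typical sequences gives, for large $m$,
$$\begin{aligned}H(X^m|W,Z^m)&\le m[H(X|U,Z)+\nu],\\H(Z^m|W_1)&\le m[H(Z|T)+\nu],\\H(Z^m|W_1,W_2)&\le m[H(Z|V)+\nu].\end{aligned}$$
Using the layer rates and the fact that $W$ is a function of $X^m$, we obtain
$$\begin{aligned}H(W|Z^m)&\ge m[I(U;X|Z)-\nu],\\H(W_1|Z^m)&\le m[I(T;X|Z)+2\nu],\\H(W_1,W_2|Z^m)&\le m[I(V;X|Z)+3\nu].\end{aligned}$$
Subtracting proves (14) and (15), because $I(U;X|Z,V)=r_U+\Delta(U|V)$ and $I(U;X|Z,T)=r_U+r_V+\Delta(U|T)$.

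Move all but $\lfloor mr_T\rfloor$ bits of $B_T$ into $B_V$. This gives the stated lengths for large $m$ and preserves (13)–(15). If $V=T$, carry out the construction with $\delta/2$ and discard $B_V$. ∎

*Encoding:* Fix $\lambda\in(0,1)$. Choose $\delta>0$ with $4\delta\le(1-\lambda)R_0$. For fixed links, also require $\delta\le(1-\lambda)R_0\min_\ell w_\ell$. Fix the code of Lemma 5, and let $n\to\infty$.

Uncertain link $\ell$ carries $c_\ell$ bits and is assigned $N_\ell$ source blocks of length $m$, all blocks being disjoint. We use three allocations.

1. For fixed links, take a probability vector $\theta$ with $\theta_\ell r_V\le w_\ell R_0$ for all $\ell$. Set $c_\ell=\lfloor nw_\ell R_0\rfloor$ and $N_\ell=\lfloor\lambda\theta_\ell n/m\rfloor$.
2. For packets, set $c_\ell=b$ and $N_\ell=\lfloor\lambda b/(mR_0)\rfloor$.
3. For packets with $V=T$ and $B_V$ empty, set $c_\ell=b$ and assign $\lfloor\lambda n/m\rfloor$ blocks arbitrarily.

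In every case, $N=\sum_\ell N_\ell\le\lambda n/m$ and $N_\ell|B_V|\le c_\ell$.

Alice encodes each block. She sends its $B_T$ on the public link and its $B_V$ on the assigned link. Let $s$ be the number of bit positions still free on all the links together. Then
$$s-Nmr_U\ge(1-\lambda)n(R_0+R_1+R_2)-n\delta-O(1)\ge3n\delta-O(1).$$
She draws a uniform string $\Omega$ of $\lfloor s-Nmr_U-2n\delta\rfloor$ fresh bits. Let $\Xi$ consist of $\Omega$ and the $N$ values of $W$. The free positions are filled with an $s$-bit hash of $\Xi$.

Put
$$\kappa_S=mN(S)\Delta(U|V)+mN(S^c)\Delta(U|T)+c(S^c)+\lfloor nR_2\rfloor.\tag{16}$$
The key is a second hash of $\Xi$, of length $\lfloor\min_{S\in\mathcal A}\kappa_S-7n\delta\rfloor$. If this number is not positive, a constant key suffices. The two hashes are drawn as independent uniformly random functions and are fixed below.

*Decoding:* By (13), the entropy of $\Xi$ given $Y^n$ and all the strings $B_T,B_V$ is at most $s-n\delta$. The corresponding conditional self-information is $|\Omega|$ plus a sum of $N$ independent bounded terms.

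Bob lists the values of $\Xi$ whose conditional probability is at least $2^{-s+n\delta/2}$. By Hoeffding's inequality, the list contains the true value with probability tending to one. Averaged over the first hash, the probability that another entry has the same hash value is at most $2^{-n\delta/2}$. Hence Bob recovers $\Xi$, and therefore $K$, with vanishing average error probability.

*Key leakage rate:* Fix $S\in\mathcal A$. Let $E_S$ consist of $Z^n$, all the strings $B_T$, and the strings $B_V$ of the blocks assigned to $S$. Eve observes $E_S$ and some number $s_S$ of the hash bits, where
$$s-s_S\ge\lfloor nR_2\rfloor+c(S^c)-mN(S^c)r_V-n\delta.$$
By (14), (15) and the independence of the blocks,
$$H(\Xi|E_S)\ge s+mN(S)\Delta(U|V)+mN(S^c)[r_V+\Delta(U|T)]-3n\delta-1.$$
Thus $H(\Xi|E_S)-s_S\ge\kappa_S-4n\delta-1$. Writing $q=\log|\mathcal K|+s_S$, we have, for large $n$,
$$q\le H(\Xi|E_S)-2n\delta.\tag{17}$$

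The key and the tapped hash bits together form a uniformly random $q$-bit function $f_S$ of $\Xi$. We treat all sets $S$ at once by the random extractor argument of [12, Ch. 17].

Call a value $\xi$ *light* for $e$ if $\Pr\{\Xi=\xi|E_S=e\}\le2^{-q-n\delta}$. By (17) and Hoeffding's inequality, $\Xi$ is light for $E_S$ except with probability $2^{-\beta n}$, where $\beta>0$ does not depend on $S$.

Let $\zeta=2^{-n\delta/4}$. For fixed $S$, $e$ and $a\in\{0,1\}^q$, Chernoff's bound over the choice of the hashes gives
$$\Pr\Big\{\sum_{\xi\text{ light}:\,f_S(\xi)=a}\Pr\{\Xi=\xi|E_S=e\}>(1+\zeta)2^{-q}\Big\}\le\exp(-\zeta^22^{n\delta}/3).$$
This bound is doubly exponentially small. There are only $2^{O(n)}$ triples $(S,e,a)$, even in the packet model. We may therefore fix hashes for which none of these events occurs and Bob's error probability tends to zero.

For these hashes and every $S$, the law of $(f_S(\Xi),E_S)$ is within total variation $\zeta+2^{-\beta n}$ of the product of the uniform law and $P_{E_S}$. All alphabets have size $2^{O(n)}$. By continuity of entropy,
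$$\log|\mathcal K|-H(K|Z^n,M_1,D_S)\le q-H(f_S(\Xi)|E_S)$$
is exponentially small, uniformly in $S$.

*Key rate:* For allocation 1, let $n\to\infty$, then $\delta\to0$, and then $\lambda\to1$ in (16). This achieves the expression in (5) for every $\theta$ with $\theta_\ell r_V\le w_\ell R_0$. By (12), the choice $\theta=w$ is always allowed, which proves Theorem 1. Under the rate condition of Theorem 2, (12) allows every $\theta$, which proves Theorem 2.

For allocation 2,
$$\frac{\kappa_S}n\to\frac{mR_0}b\Big\lfloor\frac{\lambda b}{mR_0}\Big\rfloor\big[\alpha\Delta(U|V)+(1-\alpha)\Delta(U|T)\big]+(1-\alpha)R_0+R_2.$$
The block length $m$ does not depend on $b$. Letting $b\to\infty$, then $\delta\to0$, and then $\lambda\to1$ gives $\liminf_bC_b(\alpha)\ge C(\alpha)$.

For allocation 3 and any fixed $b$,
$$\frac{\kappa_S}{n}\to\lambda\Delta(U|T)+(1-\alpha)R_0+R_2.$$
Letting $\delta\to0$ and $\lambda\to1$ gives $C_b(\alpha)\ge\underline C(\alpha)$. This completes the proof of Theorem 3(a).
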